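\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rone}{R_{\mathrm{one}}}
\newcommand{\Rmix}{R_{\mathrm{mix}}}

\begin{document}

\title{Truthfully Learning the Best Weighting of Strategic Human Labelers with Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system that fine-tunes a large language model (LLM) from human feedback must decide how much weight each labeler deserves, and labelers may misreport to gain weight. Hao and Duan gave a truthful mechanism with regret $O(\sqrt{T\ln N})$ against the best of $N$ labelers over $T$ time slots. Diverse labelers can be more accurate together than alone, however, and that mechanism can lose $\Omega(T)$ to plain averaging. We design a strictly truthful randomized mechanism that competes with the best \emph{weighting} of the labelers. Its expected regret is $O(\min\{N\ln (eT),\sqrt{T\ln N}\})$, and its exact order is optimal for all $N$ and $T$, even with honest labelers. Against the best single labeler, its expected regret is $O(\ln N)$. Truthfulness holds for the weight in every slot and for every outcome of the mechanism's coins. More generally, with $m$ prompts per slot, any deterministic online weighting algorithm can be made truthful at the price of a factor $1/(1-2^{-m})$ in its regret bound and an arbitrarily small additive term.
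\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) trains an LLM on human comparisons between candidate responses (e.g., \cite{ouyang}, \cite{dpo}). When comparisons are collected repeatedly from the same labelers, the system can learn whom to trust. This also gives the labelers a reason to shape their feedback to look trustworthy.

Hao and Duan \cite{HD25} model this interaction as a dynamic game. The system takes a weighted average of the reports, and each labeler maximizes his cumulative weight. Their main theorem gives a truthful mechanism with regret $O(\sqrt{T\ln N})$ against the most accurate labeler. Their extended version \cite{HD26a} keeps this target and the rate $\sqrt T$, and their later work \cite{HD26b} treats a different, one-shot problem. Yet one reason to consult many labelers is that their errors offset each other. This leads to our first question:
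\begin{itemize}
\item \textit{Q1. How much does the system lose by aiming only at the most accurate labeler?}
\end{itemize}

We show that the loss can be linear in $T$, even relative to the plain average. A better target is the best fixed weighting, which covers both the average and every single labeler. With honest labelers, this is the classical problem of convex aggregation. Its rates were found by Tsybakov \cite{Tsy} for i.i.d.\ data and studied by Gerchinovitz and Yu \cite{GY} for arbitrary sequences. Neyman and Roughgarden \cite{NR} use the same target for pooling forecasts. Against a single honest labeler, exponential weights have regret $2\ln N$ \cite{KW}. None of these algorithms is designed for labelers who want weight.

In algorithmic game theory, Roughgarden and Schrijvers \cite{RS} introduced experts who maximize unnormalized weights, and linked truthful updates to proper scoring rules. For normalized weights, Freeman \textit{et al.} \cite{FPPV} obtain regret $O(\sqrt{T\ln N})$ with myopic experts. For forward-looking experts, Frongillo \textit{et al.} \cite{FGTW} obtain the same rate with approximate truthfulness, and Komiyama \textit{et al.} \cite{KMM} obtain $\tilde O(\sqrt{TN})$ with exact truthfulness. All these bounds compare with one expert. We prove that exactly truthful normalized weights cannot compete with the best weighting. We therefore ask:
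\begin{itemize}
\item \textit{Q2. Can a truthful mechanism learn the best weighting as fast as if the labelers were honest?}
\end{itemize}

The difficulty is that the best weighting rewards a labeler for differing from the others, and he can fake a difference. Our approach tosses a coin for each prompt and learns from the prompt only if its outcome matches the coin. On the other outcome, we make a correction that barely moves the relative weights but restores exact truthfulness. The matching prompts form an unbiased sample, whatever the outcomes are.

This answers Q2 affirmatively. Theorem~\ref{T1} attains the optimal order of expected regret against the best weighting, which is $\ln T$ for fixed $N$. The same mechanism has expected regret $O(\ln N)$ against the target of \cite{HD25}. Theorem~\ref{T2} extends the approach to arbitrary algorithms and targets. We know of no earlier truthful mechanism with sublinear regret against the best weighting.

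\section{System Model and Problem Formulation}

We recall the model of \cite{HD25} in shorter notation, and then state the properties that we require.

\subsection{System Model of Online Preference Aggregation}

There are $N\ge2$ labelers and $T$ time slots. Write $[N]=\{1,\dots,N\}$ and let $\Delta$ be the probability simplex in $\mathbb R^N$. We call its elements \emph{weightings}, and denote its vertices by $\mathbf e_1,\dots,\mathbf e_N$. Slot $t$ has three stages.

\textit{Stage I. Feedback}: The system presents $m_t\ge1$ prompts, each with two responses. The outcome $p_j^t\in\{0,1\}$ records whether the first response to prompt $j$ is the better one. Labeler $i$ holds a private preference $b_{ij}^t\in[0,1]$. He regards the outcomes as independent, with $p_j^t\sim\mathrm{Bernoulli}(b_{ij}^t)$. He reports $r_{ij}^t\in[0,1]$.

\textit{Stage II. Aggregation}: The system holds weights $w_i^t\ge0$, with normalization $\bar w^t=w^t/\sum_iw_i^t$. It labels prompt $j$ by $\bar w^t\cdot r_j^t$, where $r_j^t=(r_{ij}^t)_{i\in[N]}$, and trains its policy on these labels.

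\textit{Stage III. Reweighing}: The system observes the outcomes. It computes $w^{t+1}$ as a measurable function of the reports and outcomes so far, and possibly of its own coins.

The loss of a weighting $v\in\Delta$ in slot $t$ is
\[
\ell_t(v)=\frac1{m_t}\sum_{j=1}^{m_t}(v\cdot b_j^t-p_j^t)^2 .
\]
Under truthful reports the system loses $\ell_t(\bar w^t)$. Define
\begin{align*}
\Rone(T)&=\sum_{t=1}^T\ell_t(\bar w^t)-\min_{i\in[N]}\sum_{t=1}^T\ell_t(\mathbf e_i),\\
\Rmix(T)&=\sum_{t=1}^T\ell_t(\bar w^t)-\min_{v\in\Delta}\sum_{t=1}^T\ell_t(v).
\end{align*}
The regret in \cite{HD25} is $\Rone$, and $\Rone\le\Rmix$. In our regret bounds, the preferences and outcomes form an arbitrary fixed sequence, and expectations are over the system's coins.

\subsection{Dynamic Game and Desired Properties}

Labeler $i$ chooses his reports in Stage I, knowing the past, to maximize $\E\sum_tw_i^t$. As in \cite[Definition~1]{HD25}, a deviation is evaluated with the other labelers' reports held fixed. We strengthen that definition by treating each slot and each coin sequence separately.

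\begin{definition}[Truthfulness]\label{D1}
A mechanism is truthful if the following holds for every labeler $i$, all his preferences, all reports of the others, and all values of the coins. For all slots $s<t$ and every history before slot $s$, reporting truthfully from slot $s$ on maximizes his conditional expectation of $w_i^t$ among all adaptive strategies. It is strictly truthful if every strategy that misreports with positive probability in slots $s,\dots,t-1$ does strictly worse.
\end{definition}

Thus a labeler may discount the future in any way, leave early, or know every coin in advance.\footnote{If only the undiscounted sum over a known horizon matters, there is a deterministic shortcut. Use any algorithm's normalized weights before slot $T$, and set $w_i^T=2T-\sum_{t<T}(w_i^t+L_i^t)$, where $L_i^t$ is the mean square error of $i$'s reports in slot $t$. The total weight is $2T-\sum_{t<T}L_i^t$, so truth is optimal, and regret rises by at most $1$. This puts the whole incentive in the last slot, which Definition~\ref{D1} does not allow.}

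\begin{definition}[Efficiency against All Weightings]
A truthful mechanism is efficient if its worst-case $\E\Rmix(T)$ is $o(T)$.
\end{definition}

\section{Two Benchmark Schemes: Accuracy-Based Weights and Normalized Weights}

We first show that the two existing approaches are not efficient in this sense. All proofs are in the appendix.

\subsection{Benchmark 1: Accuracy-Based Weights}

The mechanism of \cite{HD25} multiplies $w_i^t$ by $1-\alpha L_i^t$, where $L_i^t$ is the mean square error of labeler $i$'s reports in slot $t$ and $\alpha=\Theta(\sqrt{\ln N/T})$.

\begin{lemma}\label{L1}
Let $N=2$, $m_t=1$, $\alpha\in(0,1)$, and let $T$ be a multiple of $3$. On some sequence, benchmark 1 loses at least $T/12-2/\alpha$ more than the plain average. Its regret $\Rmix(T)$ is therefore $\Omega(T)$.
\end{lemma}

Benchmark 1 retires the less accurate labeler even when he corrects the mistakes of the more accurate one.

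\subsection{Benchmark 2: Normalized Weights}

The mechanisms of \cite{FPPV}, \cite{FGTW}, \cite{KMM} divide a fixed total weight among the labelers. No exactly truthful mechanism of this kind is efficient.

\begin{lemma}\label{L2}
Let $N=2$ and $m_t=1$. Consider any mechanism with $w_1^t+w_2^t=1$ for all $t$. Suppose that, after every history and for all preferences and rival reports, truthful reporting maximizes each labeler's expected cumulative weight. Then $\E\Rmix(T)\ge T/2000$ on some sequence.
\end{lemma}

With a fixed total, one labeler's weight is subject to the incentive constraints of both. These constraints prevent the system from detecting certain correlations between the reports, on which the best weighting depends. An efficient mechanism must therefore let the total weight vary, as the model of \cite{HD25} permits.

\section{One-Sided Weighted Aggregation Mechanism: Design and Analysis}

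We present an explicit mechanism with its guarantees, and then a general reduction.

\subsection{Mechanism Design and Regret Analysis}

A \emph{plan} is a sequence $u=(u^1,\dots,u^T)\in\Delta^T$. We identify a weighting with the constant plan that repeats it. The system chooses a finite set $\mathcal U$ of plans containing $\mathbf e_1,\dots,\mathbf e_N$, a prior $\mu$ with full support on $\mathcal U$, and a tolerance $\varepsilon\in(0,1]$. Put
\begin{gather*}
\rho_t=1-2^{-m_t},\qquad \rho=\min_t\rho_t\ge\tfrac12,\qquad \eta_t=\frac{\rho}{2\rho_t},\\
n=\Big\lceil\frac{8T}{\varepsilon}\Big\rceil,\quad \gamma_t=\frac{\varepsilon}{8T^2m_t\ln n},\quad h(x)=x-\frac{x^n}{n}.
\end{gather*}

In Stage III of slot $t$, the system tosses an independent fair coin $\sigma_j\in\{0,1\}$ for each prompt $j$. We omit the slot index here. Prompt $j$ is a \emph{hit} if $p_j=\sigma_j$, and $z_j$ is the indicator of a hit. Let $x_{ij}$ be the probability of a hit according to $i$'s report. That is, $x_{ij}=r_{ij}$ if $\sigma_j=1$, and $x_{ij}=1-r_{ij}$ otherwise. For $v\in\Delta$ and $d\in[m_t]$, define
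\begin{align}
f_{jd}(v)&=\exp\Big(-\frac{\eta_t}{d}\Big(1-\sum_{l=1}^Nv_lh(x_{lj})\Big)^2\Big),\label{ef}\\
g_{ijd}(v)&=\int_{x_{ij}}^1\frac{a}{1-a}\,\frac{\partial f_{jd}(v)}{\partial x_{ij}}\Big|_{x_{ij}=a}\,\mathrm da,\label{eg}\\
\phi_{ijd}(v)&=z_jf_{jd}(v)+(1-z_j)g_{ijd}(v).\nonumber
\end{align}
On a hit, \eqref{ef} is essentially the exponential-weights factor of the pooled report $v\cdot r_j$, and it is the same for all labelers. Formula \eqref{eg} is the classical completion of an increasing payoff to a proper scoring rule \cite{Sav}, \cite{Sch}. The map $h$ moves a report by at most $1/n$ and keeps this integral bounded.

\begin{definition}[One-Sided Weighted Aggregation Mechanism]\label{D3}
In Stage III of slot $t$, the system computes the multipliers
\begin{equation}\label{eM}
M_i^t(v)=\sum_{S\subseteq[m_t]}\gamma_t^{|S|}\prod_{j\in S}\phi_{ij|S|}(v)\prod_{j\notin S}(1-z_j).
\end{equation}
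Labeler $i$'s weight in slot $t$ is
\begin{equation}\label{ew}
w_i^t=\sum_{u\in\mathcal U}\mu(u)\,u_i^t\prod_{s<t}M_i^s(u^s).
\end{equation}
\end{definition}

Labeler $i$ thus owns a share of every plan, and his shares are updated multiplicatively. Mixing over weightings in this way goes back to Cover's universal portfolio \cite{Cov}. Since $\gamma_t$ is small, \eqref{eM} is dominated by the term in which $S$ is the set of hits. The relative weights therefore follow exponential weights on a random sample of the prompts, as in label-efficient prediction \cite{CLS}. The other terms supply the incentive.

\begin{proposition}\label{P1}
The mechanism in Definition~\ref{D3} is strictly truthful.
\end{proposition}

To state its regret, let
\[
\psi(N,T)=
\begin{cases}
N\ln\dfrac{e\sqrt T}{N}, & N\le\sqrt T,\\[2mm]
\min\Big\{T,\sqrt{T\ln\dfrac{eN}{\sqrt T}}\Big\}, & N>\sqrt T.
\end{cases}
\]
Note that $\psi(N,T)\le\min\{N\ln(eT),\sqrt{T\ln(eN)}\}$.

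\begin{theorem}\label{T1}
The mechanism in Definition~\ref{D3} satisfies, for every $u\in\mathcal U$,
\begin{equation}\label{eor}
\E\sum_{t=1}^T\big(\ell_t(\bar w^t)-\ell_t(u^t)\big)\le\frac2\rho\ln\frac1{\mu(u)}+\varepsilon .
\end{equation}
There is a prior, depending only on $N$ and $T$, for which both
\begin{align*}
\E\Rmix(T)&\le21\,\psi(N,T),\\
\E\Rone(T)&\le\frac2\rho\ln(2N)+\varepsilon .
\end{align*}
\end{theorem}

The order $\sqrt{T\ln N}$ of \cite{HD25} now holds against every weighting, and improves to $\ln T$ for a fixed pool of labelers. The factor $1/\rho$ is at most $2$. With the $50$ prompts per slot simulated in \cite{HD25}, it is below $1+10^{-15}$.

Inequality \eqref{eor} also covers a best labeler who changes over time, in the sense of \cite{HW}. At most $N^{C+1}T^C$ plans follow one labeler at a time and switch at most $C$ times. The uniform prior on them gives expected regret at most $\frac2\rho((C+1)\ln N+C\ln T)+\varepsilon$.

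Next we confirm that $\psi$ cannot be improved. This is the familiar rate of convex aggregation \cite{Tsy}, \cite{GY}. We include a proof for binary outcomes and all $N,T$, using the standard mutual-information method (e.g., \cite{YB}).

\begin{proposition}\label{P2}
There is an absolute constant $c>0$ such that, for all $N,T$ and $(m_t)$, every randomized online forecaster has expected regret at least $c\,\psi(N,T)$ against the best weighting on some sequence. This holds even if the forecaster sees the true preferences and may output arbitrary labels.
\end{proposition}

Hence the minimax expected regret of truthful mechanisms against the best weighting is $\Theta(\psi(N,T))$.

\subsection{Extension to Arbitrary Algorithms}

Let $\mathcal A$ be any deterministic algorithm that chooses each slot's weighting from the data of earlier slots. Say that $\mathcal A$ has regret at most $R$ against a set $\mathcal C$ of plans if its total loss exceeds that of each $u\in\mathcal C$ by at most $R$. We require this on all inputs with at most $m$ prompts per slot, where an empty slot has zero loss.

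\begin{theorem}\label{T2}
Let $m_t=m$ for all $t$, and let $\mathcal A$ have regret at most $R$ against $\mathcal C$. For every $\varepsilon>0$, there is a strictly truthful mechanism such that, for all $u\in\mathcal C$,
\[
\E\sum_{t=1}^T\big(\ell_t(\bar w^t)-\ell_t(u^t)\big)\le\frac{R}{1-2^{-m}}+\varepsilon .
\]
\end{theorem}

No monotonicity or continuity of $\mathcal A$ is needed.

\subsection{Scope of the Guarantees}

Our bounds are in expectation, whereas that of \cite{HD25} is deterministic. Inequality \eqref{eor} remains true when each slot's data depend on the past, but not on that slot's coins. In that setting we also show that $\Rone(T)=O(\sqrt{T\ln(N/\delta)})$ with probability at least $1-\delta$.

A labeler's weight in \eqref{ew} depends on the other reports. Unlike benchmark 1, it therefore comes with no guarantee against rivals who react to his reports. We also use his belief that outcomes within a slot are independent. This assumption can be dropped by running the mechanism on one uniformly random prompt per slot, drawn after the reports. The proofs then give truthfulness and Theorem~\ref{T1} with $\rho=1/2$.

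Finally, the weights shrink by about $\gamma_t$ per hit, so the absolute cost of a misreport is small. The set $\mathcal U$ used in Theorem~\ref{T1} has size polynomial in $T$ for fixed $N$, but not polynomial in $N$. The construction for Theorem~\ref{T2} takes exponential time.

\section{Conclusion}

Strategic labelers who value their weights do not change the order of regret for learning the best weighting. A one-sided update attains the optimal order, while keeping the expected regret against the best labeler independent of the horizon. With a fixed total weight, the same task forces linear regret. It remains open whether a deterministic or polynomial-time mechanism can attain $\psi(N,T)$ under Definition~\ref{D1}.

\newpage
\onecolumn
\appendix

\subsection{Proof of Lemma~\ref{L1}}

Let $b_1^t=1$ and $b_2^t=0$ in every slot, and let the outcomes repeat the pattern $1,1,0$. The plain average loses $T/4$. In slot $3k+3$, benchmark 1 has $w_2/w_1=(1-\alpha)^{k+2}$ and the outcome is $0$. Its loss in that slot is
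\[
\big(1+(1-\alpha)^{k+2}\big)^{-2}\ge1-2(1-\alpha)^{k+2}.
\]
Summing over $k=0,\dots,T/3-1$ gives a total loss of at least $T/3-2/\alpha$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{L2}}

Let $F$ be the average of $\frac1T\sum_tw_1^t$ over the system's coins. It is a bounded measurable function of $(r_1^s,r_2^s,p^s)_{s\le T}$. All derivatives below are in the sense of distributions on the open cube of reports.

\textit{Step 1: first-order conditions.} Fix a labeler $i$. For a slot $s$, write $r=r_i^s$ and $\partial=\partial/\partial r$. For any $G$, let $G_0,G_1$ be its restrictions to $p^s=0,1$, and put
\[
A_sG=rG_1+(1-r)G_0,\qquad D_sG=r\,\partial G_1+(1-r)\,\partial G_0 .
\]
The product rule gives $\partial A_sG=G_1-G_0+D_sG$. Consequently,
\begin{equation}\label{einv}
D_sG=0\quad\Longrightarrow\quad G=\big(1+(p^s-r)\partial\big)A_sG .
\end{equation}
Suppose that $G$ is bounded and that, with the other variables fixed, $bG_1(r)+(1-b)G_0(r)$ is maximized at $r=b$ for every $b$. Then $A_sG$ is a maximum of affine functions, so it is convex in $r$ with subgradient $G_1-G_0$. By Fubini's theorem, $\partial A_sG=G_1-G_0$, that is, $D_sG=0$.

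Consider deviations in slot $s$ followed by truthful reports. The hypothesis of the lemma says that the preceding paragraph applies to $G=A_{s+1}\cdots A_TF$ if $i=1$, and to $1-G$ if $i=2$. In both cases $D_sA_{s+1}\cdots A_TF=0$.

We deduce $D_sF=0$ by backward induction on $s$. If this holds in all later slots, then \eqref{einv} expresses $F$ as the image of $A_{s+1}\cdots A_TF$ under operators that act only on later slots. These commute with $D_s$, so $D_sF=0$.

\textit{Step 2: the reports do not interact.} Fix $s$, and write $r_i=r_i^s$ and $\partial_i=\partial/\partial r_i$. Step 1 gives
\[
\partial_iF_0+r_i\,\partial_i(F_1-F_0)=0,\qquad i=1,2.
\]
Differentiate each equation in the other report and subtract. This yields $(r_1-r_2)\,\partial_1\partial_2(F_1-F_0)=0$. Substituting back, we obtain
\begin{equation}\label{esep}
\partial_1\partial_2F_0=\partial_1\partial_2F_1=0\qquad\text{on }\{r_1^s>r_2^s\}.
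\end{equation}

\textit{Step 3: two environments.} In both environments the slots are i.i.d., and $p^t\sim\mathrm{Bernoulli}(0.7)$ is independent of the preferences. Under $\nu$, the pair $(b_1,b_2)$ is uniform on $\{(0.9,0.1),(0.6,0.4)\}$. Under $\nu'$, it is uniform on $\{(0.9,0.4),(0.6,0.1)\}$. We then perturb each coordinate by independent noise, with one fixed smooth density of small compact support. If $\chi_a$ is that density shifted to $a$, the densities of $\nu$ and $\nu'$ differ by
\[
\tfrac12(\chi_{0.9}-\chi_{0.6})(b_1)\,(\chi_{0.1}-\chi_{0.4})(b_2).
\]
Each factor integrates to zero. So this difference is $\partial_1\partial_2$ of a smooth function compactly supported in $(\frac12,1)\times(0,\frac12)$. By \eqref{esep}, changing one slot's law from $\nu$ to $\nu'$ does not change $\E F$. Hence $\E F$ has the same value $\bar a$ in both environments.

The expected loss of the weighting $(a,1-a)$ is a constant plus $Q(a-a^*)^2$, where
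\[
Q=\E(b_1-b_2)^2,\qquad a^*=\E[(b_1-b_2)(p-b_2)]/Q .
\]
Without noise, $(Q,a^*)$ equals $(0.34,\,27/34)$ under $\nu$ and $(0.25,\,0.9)$ under $\nu'$. For small noise, both values of $Q$ exceed $1/5$, and the two values of $a^*$ lie in $(0,1)$ and differ by more than $1/10$. In one environment, $|\bar a-a^*|\ge1/20$. Since $w_1^t$ is independent of the data of slot $t$, Jensen's inequality gives
\[
\E\Rmix(T)\ge Q\sum_t\E(w_1^t-a^*)^2\ge QT(\bar a-a^*)^2\ge T/2000
\]
in that environment. Some fixed sequence attains at least this average. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{P1}}

A score $\phi(r,p)$ is \emph{proper} if $\E_{p\sim\mathrm{Bernoulli}(b)}\phi(r,p)$ is maximized at $r=b$ for every $b\in[0,1]$. It is \emph{strictly proper} if this maximizer is unique. A score that ignores $r$ is proper. We use the following form of the link between proper scores and weight updates \cite{RS}.

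\begin{lemma}\label{L3}
Suppose that, once the coins and the others' reports are fixed, each $w_i^t$ is a finite linear combination of products, with fixed nonnegative coefficients. Suppose that each product has one factor per prompt before slot $t$, and that this factor is a nonnegative proper score of $i$'s report and the outcome on that prompt. Then the mechanism is truthful. It is strictly truthful if, after every history, some product has a positive coefficient, positive past factors, and strictly proper remaining factors.
\end{lemma}

\textit{Proof.} Let $Y_s$ be the expectation of $w_i^t$ given the history before slot $s$, under truthful continuation. By independence, $Y_s$ is obtained by replacing each unrealized factor by its truthful mean. Given any reports in slot $s$, the conditional expectation of $Y_{s+1}$ is the same expression with the slot-$s$ means taken at those reports. Each mean is nonnegative and is largest at the truth. So $(Y_s)$ is a supermartingale under every strategy and a martingale under the truthful one. Since $Y_t=w_i^t$, truthfulness follows.

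A nonnegative strictly proper score has a positive truthful mean. Under the extra hypothesis, every misreport therefore makes the supermartingale inequality strict. \hfill$\square$

Now view $f=f_{jd}(v)$ and $g=g_{ijd}(v)$ as functions of $x=x_{ij}$. Since $h'(x)=1-x^{n-1}$,
\begin{equation}\label{eder}
\frac{f'(x)}{1-x}=\frac{2\eta_t}{d}\,v_i\Big(1-\sum_lv_lh(x_{lj})\Big)f(x)\,(1+x+\dots+x^{n-2}).
\end{equation}
We have $0\le h\le1-1/n$ on $[0,1]$. So the right side is continuous and nonnegative on $[0,1]$, and positive if $v_i>0$. In particular $g$ is finite and nonnegative. If labeler $i$ assigns probability $\beta$ to a hit, then
\[
\frac{\mathrm d}{\mathrm dx}\big(\beta f(x)+(1-\beta)g(x)\big)=f'(x)\Big(\beta-\frac{(1-\beta)x}{1-x}\Big)=\frac{f'(x)}{1-x}\,(\beta-x).
\]
Also, $x=\beta$ exactly when $r_{ij}=b_{ij}$. Hence $\phi_{ijd}(v)$ is a nonnegative proper score, and it is strictly proper if $v_i>0$. The factor $1-z_j$ is a nonnegative proper score as well.

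Substituting \eqref{eM} into \eqref{ew} and expanding gives the form required by Lemma~\ref{L3}. For strictness, take the plan $\mathbf e_i$. In each past slot let $S$ be the set of hits, and in each remaining slot let $S$ contain all prompts. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T1}}

By Proposition~\ref{P1}, we take $r=b$. Let $H_t$ be the set of hits in slot $t$, and define
\[
\tilde\ell_t(v)=\frac1{|H_t|}\sum_{j\in H_t}(v\cdot b_j^t-p_j^t)^2,\qquad
\hat\ell_t(v)=\frac1{|H_t|}\sum_{j\in H_t}\Big(1-\sum_lv_lh(x_{lj})\Big)^2,
\]
with both equal to $0$ if $H_t=\emptyset$. On a hit, $(v\cdot b_j-p_j)^2=(1-v\cdot x_j)^2$. Since $0\le x-h(x)\le1/n$,
\begin{equation}\label{eh}
\tilde\ell_t\le\hat\ell_t\le\tilde\ell_t+2/n .
\end{equation}
Let $\E_t$ be the expectation over the coins of slot $t$, given the past and that slot's preferences and outcomes. Under $\E_t$, the set $H_t$ is a uniformly random subset of $[m_t]$. It is nonempty with probability $\rho_t$, so by symmetry
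\begin{equation}\label{eunb}
\E_t\,\tilde\ell_t(v)=\rho_t\,\ell_t(v).
\end{equation}

\textit{Step 1: the corrections are small.} By \eqref{eder} and $\eta_t\le1/2$,
\[
0\le g_{ijd}(v)\le\int_0^1(a+\dots+a^{n-1})\,\mathrm da\le\ln n .
\]
In \eqref{eM}, only sets $S\supseteq H_t$ contribute. The term $S=H_t$ equals $\gamma_t^{|H_t|}e^{-\eta_t\hat\ell_t(v)}$, which is at least $\gamma_t^{|H_t|}e^{-1/2}$. Since $f\le1$, the other terms sum to at most
\[
\gamma_t^{|H_t|}\big((1+\gamma_t\ln n)^{m_t}-1\big)\le\gamma_t^{|H_t|}\big(e^{\varepsilon/(8T^2)}-1\big).
\]
We have $e^{1/2}(e^a-1)\le2a$ for $0\le a\le1/8$. Therefore
\begin{equation}\label{eapp}
1\le\frac{M_i^t(v)}{\gamma_t^{|H_t|}e^{-\eta_t\hat\ell_t(v)}}\le1+\frac{\varepsilon}{4T^2}.
\end{equation}
Define the uncorrected quantities
\[
V_t(u)=\mu(u)\exp\Big(-\sum_{s<t}\eta_s\hat\ell_s(u^s)\Big),\qquad Z_t=\sum_uV_t(u),\qquad v^t=\frac1{Z_t}\sum_uV_t(u)\,u^t .
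\]
By \eqref{ew} and \eqref{eapp}, $w_i^t$ lies between $\Gamma_tv_i^t$ and $e^{\varepsilon/(4T)}\Gamma_tv_i^t$, where $\Gamma_t=Z_t\prod_{s<t}\gamma_s^{|H_s|}$ does not depend on $i$. Thus $\bar w^t\ge e^{-\varepsilon/(4T)}v^t$ in every coordinate. So $\bar w^t$ is a mixture of $v^t$ and another weighting, and the latter has mass at most $\varepsilon/(4T)$. Since $\ell_t$ is convex with values in $[0,1]$,
\begin{equation}\label{eclose}
\ell_t(\bar w^t)\le\ell_t(v^t)+\frac{\varepsilon}{4T}.
\end{equation}

\textit{Step 2: regret on the hits.} This step is the exp-concavity argument of \cite{KW}. For $\eta\le1/2$, the map $a\mapsto\exp(-\eta\|a\|^2/d)$ is concave on $[0,1]^d$. Indeed, its Hessian is a positive multiple of $\frac{2\eta}{d}aa^\top-I$, and $\|a\|^2\le d$. Hence $e^{-\eta_t\hat\ell_t}$ is concave on $\Delta$, and Jensen's inequality gives $Z_{t+1}\le Z_te^{-\eta_t\hat\ell_t(v^t)}$. Since $Z_1=1$ and $Z_{T+1}\ge V_{T+1}(u)$,
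\[
\sum_t\eta_t\big(\hat\ell_t(v^t)-\hat\ell_t(u^t)\big)\le\ln\frac1{\mu(u)} .
\]
Put $X_t=(\tilde\ell_t(v^t)-\tilde\ell_t(u^t))/\rho_t$. Multiplying the last inequality by $2/\rho$ and using \eqref{eh} gives
\begin{equation}\label{epath}
\sum_tX_t\le\frac2\rho\ln\frac1{\mu(u)}+\frac{4T}{n}\le\frac2\rho\ln\frac1{\mu(u)}+\frac\varepsilon2 .
\end{equation}
The weighting $v^t$ is determined before slot $t$, so \eqref{eunb} gives $\E_tX_t=\ell_t(v^t)-\ell_t(u^t)$. Taking expectations in \eqref{epath} and adding \eqref{eclose} proves \eqref{eor}.

\textit{Step 3: choice of the prior.} Let $\Delta_k=\{v\in\Delta:kv\in\mathbb Z^N\}$, so that $|\Delta_k|\le\binom{N+k}{k}$. Let $\mu$ put half its mass uniformly on the vertices and half uniformly on $\Delta_k$. The bound on $\E\Rone(T)$ follows from \eqref{eor}.

For $\Rmix$ we use Maurey's rounding argument (see \cite{GY}). Given $v\in\Delta$, round each coordinate of $kv$ down. The fractional parts sum to an integer $q\le\min\{k,N\}$. Assign the $q$ missing units independently, with probabilities proportional to the fractional parts, and divide by $k$. The result $v'\in\Delta_k$ has mean $v$, and $\mathrm{Var}(v'\cdot b)\le q/(4k^2)$ for every $b\in[0,1]^N$. So some point of $\Delta_k$ has total loss at most $Tq/(4k^2)$ above that of $v$. By \eqref{eor},
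\begin{equation}\label{egrid}
\E\Rmix(T)\le4\ln\big(2|\Delta_k|\big)+\frac{T\min\{k,N\}}{4k^2}+1 .
\end{equation}
Write $\psi=\psi(N,T)$, and note that $\psi\ge1$.

If $N\le\sqrt T$, take $k=\lceil\sqrt T\rceil$. Here $\psi\ge N$, so
\[
\ln|\Delta_k|\le N\ln\frac{e(N+k)}{N}\le N\ln\frac{3e\sqrt T}{N}\le3\psi .
\]
The middle term of \eqref{egrid} is at most $N/4\le\psi/4$.

If $N>\sqrt T$, let $\lambda=\min\{T,\ln(eN/\sqrt T)\}\ge1$, so that $\psi=\sqrt{T\lambda}$. Take $k=\lceil\sqrt{T/\lambda}\rceil\le2\sqrt{T/\lambda}$. When $\lambda=T$, the trivial bound $\Rmix(T)\le T=\psi$ suffices. Otherwise $e(1+N/k)\le2\sqrt\lambda\,e^\lambda\le e^{2\lambda}$, so
\[
\ln|\Delta_k|\le k\ln\frac{e(N+k)}{k}\le2k\lambda\le4\psi .
\]
The middle term of \eqref{egrid} is at most $T/(4k)\le\psi/4$.

In both cases $\E\Rmix(T)\le(4\ln2+16+\frac14+1)\psi\le21\psi$. \hfill$\blacksquare$

\textit{Adaptive sequences.} Steps 1 and 2 only require each slot's coins to be independent of the past and of that slot's data. Since $X_t\in[-2,2]$, we can apply the Azuma--Hoeffding inequality to $\sum_t(\E_tX_t-X_t)$ for each of the $N$ vertices. With probability at least $1-\delta$, this gives $\Rone(T)\le4\ln(2N)+\varepsilon+\sqrt{8T\ln(N/\delta)}$. Together with $\Rone(T)\le T$, the bound is $O(\sqrt{T\ln(N/\delta)})$.

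\subsection{Proof of Proposition~\ref{P2}}

Make all prompts in a slot identical. By convexity, we may then assume $m_t=1$.

If $T<36^2$, let labelers $1$ and $2$ always hold preferences $0$ and $1$, and let all outcomes equal one fair random bit. The best weighting has zero loss, while the forecaster loses at least $1/4$ in expectation in the first slot. Since $\psi\le T$, this suffices. Assume from now on that $T\ge36^2$.

\textit{Step 1: regret dominates information.} Call some labelers active, and give them preferences $b_i^t=\frac12+\frac14\xi_i^t$ with independent uniform signs $\xi_i^t$. The others hold preference $\frac12$. Draw a weighting $v$ independently, and let $p^t\sim\mathrm{Bernoulli}(\theta_t)$ with $\theta_t=v\cdot b^t\in[\frac14,\frac34]$. Let $\bar\theta_t$ be the conditional mean of $\theta_t$ given $b^1,\dots,b^t$ and $p^1,\dots,p^{t-1}$, and let $\mathcal D$ denote all the data.

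The conditional mean is the best predictor under square loss. So the expected regret against $v$ is at least
\[
\sum_t\E(\theta_t-\bar\theta_t)^2\ge\frac3{16}\sum_t\E\,\mathrm{KL}(\theta_t\,\|\,\bar\theta_t)=\frac3{16}\,I(v;\mathcal D).
\]
Here we used $\mathrm{KL}(a\|a')\le(a-a')^2/(a'(1-a'))$ for Bernoulli laws, and the chain rule for mutual information.

\textit{Step 2: hiding symbols in $v$.} For an active labeler, $\hat v_i=\frac4T\sum_t(p^t-\frac12)\xi_i^t$ is, given $v$, an average of independent terms in $[-2,2]$ with mean $v_i$. By Hoeffding's inequality, each one-sided deviation of size $a$ has probability at most $e^{-Ta^2/8}$. We encode $K$ independent uniform symbols from an alphabet of size $B\ge4$ in one of two ways.
\begin{itemize}
\item[(a)] Suppose $K<N$ and $T\ge32K^2B^2\ln8$. Make $K$ labelers active, with $v_i$ uniform on $\{0,\dots,B-1\}/(KB)$. Put the remaining weight on an inactive labeler. Rounding $\hat v_i$ recovers $v_i$ with error probability at most $2e^{-T/(32K^2B^2)}\le1/4$.
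\item[(b)] Suppose $KB\le N$ and $T\ge32K^2\ln(4B)$. Form $K$ blocks of $B$ active labelers, and put weight $1/K$ on one uniform member of each block. Thresholding $\hat v$ at $1/(2K)$ recovers that member with error probability at most $Be^{-T/(32K^2)}\le1/4$.
\end{itemize}
By Fano's inequality, each symbol has mutual information at least $\frac34\ln B-\ln2\ge\frac14\ln B$ with $\mathcal D$. The symbols are independent, so $I(v;\mathcal D)\ge\frac14K\ln B$. The expected regret is thus at least $\frac3{64}K\ln B$.

\textit{Step 3: parameters.} If $N\le\sqrt T$, use (a) with $K=\min\{N-1,\lfloor\sqrt T/36\rfloor\}$ and $B=\lfloor\sqrt T/(9K)\rfloor\ge4$. Its condition holds because $32\ln8<81$. We have $K\ge N/72$ and $e\sqrt T/N\le18eB\le B^4$. Hence $K\ln B\ge\psi/288$.

If $N>\sqrt T$, let $\lambda=\min\{T,\ln(eN/\sqrt T)\}$. Use (b) with $B=\lfloor4e^{\lambda/100}\rfloor$ and $K=\lfloor\sqrt{T/(90+\lambda/3)}\rfloor\ge1$. Its conditions hold because
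\[
32\ln(4B)\le90+\lambda/3,\qquad KB\le\tfrac49\sqrt T\,e^{\lambda/100}\le\sqrt T\,e^{\lambda-1}\le N .
\]
We have $K\ge\sqrt{T/\lambda}/20$ and $\ln B\ge\lambda/100$. Hence $K\ln B\ge\psi/2000$.

In each case, some fixed sequence attains at least the average regret. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T2}}

Use the coins, hits and transformed reports $x$ of Section~IV, and now take $n=\lceil16T/\varepsilon\rceil$. For labeler $l$ and prompt $j$, define the level $y_{lj}=\min\{\lfloor nx_{lj}\rfloor,n-1\}$. Then $|x_{lj}-y_{lj}/n|\le1/n$. We will choose a small $\delta>0$, then a large $\Lambda>1$, and then a small $\gamma>0$.

Fix a slot $t$, and let $P$ be the set of all prompts in earlier slots. For $S\subseteq P$, show $\mathcal A$ only the prompts in $S$. Give each $j\in S$ the outcome $\sigma_j$, and the reports that assign probabilities $y_{lj}/n$ to that outcome. Let $a_S\in\Delta$ be the output of $\mathcal A$ for slot $t$ on this input. It depends only on the coins and levels in $S$. Define
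\[
F_{iS}=(a_{S,i}+\delta)\,\Lambda^{\sum_{l\in[N]}\sum_{j\in S}y_{lj}} .
\]

\textit{Step 1: decomposition into thresholds.} Fix the coins and the others' reports. View $F_{iS}$ as a function of $i$'s levels $\kappa\in\{0,\dots,n-1\}^S$, and extend it by zero when a level equals $-1$. Its mixed differences
\[
c_{iS}(\kappa)=\sum_{J\subseteq S}(-1)^{|J|}F_{iS}(\kappa-\mathbf 1_J)
\]
satisfy $F_{iS}(y)=\sum_{0\le\kappa\le y}c_{iS}(\kappa)$ by telescoping. Divide $c_{iS}(\kappa)$ by the power of $\Lambda$ in $F_{iS}(\kappa)$. The term $J=\emptyset$ becomes at least $\delta$, and the other terms have total absolute value at most $(1+\delta)((1+1/\Lambda)^{mT}-1)$. So for $\Lambda$ large enough, every $c_{iS}(\kappa)$ is nonnegative.

\textit{Step 2: the mechanism.} For $\tau\in[0,1)$, consider the threshold score (cf.\ \cite{Sch})
\[
\omega_\tau(x,z)=z\,\mathbf 1[x\ge\tau]+(1-z)\frac{\tau}{1-\tau}\,\mathbf 1[x<\tau].
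\]
It is nonnegative. It is proper because $\beta\ge(1-\beta)\tau/(1-\tau)$ exactly when $\beta\ge\tau$. Set
\[
w_i^t=\sum_{S\subseteq P}\gamma^{|S|}\prod_{j\in P\setminus S}(1-z_j)\sum_\kappa c_{iS}(\kappa)\prod_{j\in S}\omega_{\kappa_j/n}(x_{ij},z_j)
\;+\;\gamma^{|P|+1}\prod_{j\in P}\big(2-(r_{ij}-p_j)^2\big).
\]
The coefficients $c_{iS}(\kappa)$ depend neither on $i$'s reports nor on the outcomes. The last product has positive, strictly proper factors. By Lemma~\ref{L3}, the mechanism is strictly truthful.

\textit{Step 3: regret.} Let $H\subseteq P$ be the set of hits. Terms with $S\not\supseteq H$ vanish. The term $S=H$ equals $\gamma^{|H|}F_{iH}$, because $x_{ij}\ge\kappa_j/n$ exactly when $y_{ij}\ge\kappa_j$. The coefficients take finitely many values and the scores are bounded, so the remaining terms are $O(\gamma^{|H|+1})$ uniformly over all data.

The power of $\Lambda$ in $F_{iH}$ is the same for all labelers, and $F_{iH}\ge\delta$. Hence, as $\gamma\to0$, $\bar w_i^t$ converges uniformly to $(a_{H,i}+\delta)/(1+N\delta)$. Write $a^t=a_H$. For suitable $\delta,\Lambda,\gamma$, we therefore have $\ell_t(\bar w^t)\le\ell_t(a^t)+\varepsilon/(2T)$ in every slot and on all data.

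The sequence $(a^t)$ is a single run of $\mathcal A$ on the hits, with their true outcomes and rounded preferences. Rounding changes each slot loss by at most $2/n$. So for every $u\in\mathcal C$,
\[
\sum_t\big(\tilde\ell_t(a^t)-\tilde\ell_t(u^t)\big)\le R+\frac{4T}{n}\le R+\frac\varepsilon4 .
\]
Since $a^t$ is determined before slot $t$, \eqref{eunb} applies. Taking expectations and dividing by $1-2^{-m}\ge1/2$ gives
\[
\E\sum_t\big(\ell_t(a^t)-\ell_t(u^t)\big)\le\frac{R}{1-2^{-m}}+\frac\varepsilon2 .
\]
Replacing $a^t$ by $\bar w^t$ adds at most $\varepsilon/2$. \hfill$\blacksquare$

\end{document}
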